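# A sharp weakly polynomial bound for the repeated $I+S_{max}$ preconditioner on diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of $I+S_{max}$ steps that make a matrix lower triangular, in exact arithmetic, is studied as a function of its order $n$ and of the precision of its entries. It is shown that $2n^6b$ steps suffice for every nonsingular, row diagonally dominant integer matrix with entries of modulus at most $2^b$, $b\ge1$. The same bound holds for nonsingular, row diagonally dominant Z-matrices with positive diagonal whose nonzero entries satisfy $|a_{ij}|\ge2^{-b}a_{ii}$. In both classes the worst case has order exactly $n^6b$ when $n$ is large and $\log_2n\le b\le2^{cn}$, where $c>0$ is an absolute constant. For smaller $b$ the bound is sharp up to a factor $O(\log n)$. The slow matrices are irreducible M-matrices with at most three nonzero entries per row.

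**Keywords:** Preconditioning, Gauss-Seidel method, diagonal dominance, finite termination, worst-case complexity.
**MSC2020:** 65F08, 65F10, 65Y20.

## 1. Introduction

Elimination preconditioners speed up the Gauss-Seidel method by cancelling selected entries above the diagonal. Write $A=M-N$, where $M$ is the lower triangular part of $A$, so that the convergence factor of the method is $\rho(M^{-1}N)$. The preconditioner of [6] cancels the first superdiagonal. The preconditioner $I+S_{max}$ of [7] cancels, in each row, an entry of largest modulus to the right of the diagonal.

Arenas, Castillo and Yong [1] proposed repeating the latter step. They showed that a diagonally dominant matrix becomes lower triangular after finitely many repetitions, and left open the problem of bounding this number in terms of $n$. A symmetric variant, which also terminates under suitable conditions, was given in [2]. The induction in [1] makes no use of the fact that the cancelled entry is the largest one. This suggests a different question: *does choosing the largest entry make the number of steps polynomial in the length of the input, and if so, of what degree?*

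The usual route to such a bound is to show that some quantity decays geometrically and cannot be very small without being zero. That route is closed here, because the rows are multiplied into one another and their entries can become doubly exponentially small. Nevertheless, we show in Section 3 that $2n^6b$ steps suffice for nonsingular diagonally dominant matrices with $b$-bit integer entries. In Section 4 we show that the order $n^6b$ is attained for large $n$ and $\log_2n\le b\le2^{cn}$. Even with entries in $\{-1,0,1,2\}$, order $n^6/\log n$ steps may be needed. We know of no earlier polynomial bound for this process.

Two ingredients of the upper bound are borrowed. Weighted $\ell_1$ norms were used to analyze greedy relaxation by Frommer and Szyld [4]. Lemma 2.3 is a version of a lemma of Goemans used in Radzik's analysis of Newton's method [8]; see also [5]. A separation between a largest-entry rule and a least-index rule, like the one in Remark 3.2, was obtained in [3] for a different method, sign flipping for absolute value equations.

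## 2. Preliminary results

Diagonal dominance means $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. Matrices are real, $b$ is a positive integer, and logarithms are to base 2.

A row is *finished* if it has no nonzero entry to the right of the diagonal. Let $A_0=A$. To obtain $A_{t+1}$ from $A_t$, every unfinished row $i$ selects $j>i$ with $|a_{ij}|$ maximal, and all these rows are updated simultaneously by
$$A_{i,*}\leftarrow A_{i,*}-\frac{a_{ij}}{a_{jj}}A_{j,*}.$$
In [1] ties go to the smallest $j$. Our results hold for every way of breaking ties. We write $\tau(A)$ for the first $t$ at which all rows are finished, and $A_t=M_t-N_t$ for the Gauss-Seidel splitting.

Finished rows never change, and every trailing principal submatrix evolves on its own. Scaling the rows of $A$ does not affect the selections.

**Lemma 2.1.** *If $A$ is nonsingular and diagonally dominant, so is every $A_t$. In particular, no diagonal entry vanishes.*

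*Proof.* A step multiplies by a unit upper triangular matrix, so it preserves the determinant. With $s=|a_{ij}/a_{jj}|$, the new off-diagonal moduli of row $i$ sum to at most
$$|a_{ii}|-|a_{ij}|+s(|a_{jj}|-|a_{ji}|)=|a_{ii}|-s|a_{ji}|.$$
This is at most the modulus of the new diagonal entry. ∎

We consider nonsingular diagonally dominant matrices of two kinds:

- **(I)** integer matrices with entries of modulus at most $2^b$;
- **(Z)** Z-matrices with positive diagonal whose nonzero entries satisfy $|a_{ij}|\ge2^{-b}a_{ii}$.

**Lemma 2.2.** *Suppose rows $j,\dots,n$ of $A_t=(a^t_{il})$ are finished, and put $q_{jl}=-a^t_{jl}/a^t_{jj}$ for $l<j$. Then $\sum_l|q_{jl}|\le1$. In case (I), the $q_{jl}$ have a common denominator $d_j\le2^{(b+1)(n-j+1)}$. In case (Z), each $q_{jl}$ is zero or at least $2^{-b(n-j+1)}$.*

*Proof.* The first claim follows from Lemma 2.1. Let $A'$ be the principal submatrix of $A$ on $j,\dots,n$. It is nonsingular, since row operations make it triangular with nonzero diagonal. Row $j$ of $A_t$ is a combination of rows $j,\dots,n$ of $A$ that vanishes in columns $j+1,\dots,n$. Hence $q_{jl}$ is the first entry of $-(A')^{-1}(a_{jl},\dots,a_{nl})^T$.

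In case (I), take $d_j=|\det A'|$ and bound it by the product of the $\ell_1$ norms of the rows.

In case (Z), scale $A$ to $I-P$, with $P\ge0$ substochastic. The Neumann series for $(A')^{-1}$ expresses $q_{jl}$ as the total weight of the walks from $j$ to $l$ through $\{j,\dots,n\}$. If there is such a walk, there is one with at most $n-j+1$ edges. ∎

**Lemma 2.3.** *Let $x\in\mathbb R^\ell$ and $H\ge1$. Let $w_1,\dots,w_q\in\mathbb Z^\ell$ have entries of modulus at most $H$. If the numbers $x\cdot w_s$ are positive and each is at most half of the previous one, then $q\le2\ell\log(4\ell H)$.*

*Proof.* The $2^q$ subset sums of the numbers $x\cdot w_s$ are distinct, so the subset sums of the vectors $w_s$ are distinct. Thus $2^q\le(2qH+1)^\ell\le(3qH)^\ell$. With $z=q/\ell$ this gives $2^z\le3z\ell H\le4\cdot2^{z/2}\ell H$. ∎

## 3. The upper bound

**Theorem 3.1.** *If $A$ is a nonsingular diagonally dominant matrix of order $n$ and of kind (I) or (Z), then $\tau(A)\le2n^6b$.*

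*Proof.* Fix $i<n$, and put $\ell=n-i$ and $R=\ell(\ell+1)/2\le\ell^2$. We show that, once rows $i+1,\dots,n$ are finished, row $i$ needs at most $8b\ell^5$ further steps. Summing over $\ell<n$ then proves the theorem.

Count time from that moment, and let $x^t=(x^t_j)_{j>i}$ be the part of row $i$ to the right of the diagonal. A step that selects $j$ sets $x_j$ to zero and adds $x_jq_{jl}$ to $x_l$ for $i<l<j$. Hence
$$\Phi_t=\sum_{j>i}(j-i)|x^t_j|$$
decreases by at least $\max_j|x_j^t|\ge\Phi_t/R$. It is therefore at least halved every $R$ steps. If $q$ of the numbers $\Phi_0,\Phi_R,\Phi_{2R},\dots$ are positive, the row is finished within $qR$ steps. It remains to prove $q\le8b\ell^3$, with no information about $x^0$.

We have $x^t=x^0W_t$, where $W_t$ is a product of matrices whose absolute row sums are at most 1. Each entry of $W_t$ is a sum of products of the $q_{jl}$ along strictly decreasing sequences of indices. Writing out the signs in $\Phi_t$ gives $\Phi_t=x^0\cdot w^t$, where $w^t=W_t\phi^t$ and $\phi^t_j=\pm(j-i)$. In particular, $\|w^t\|_\infty\le\ell$.

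In case (I), put $\Delta=\prod_{j>i}d_j\le2^{(b+1)R}$. Then $\Delta w^t$ is an integer vector, and Lemma 2.3 with $H=\ell\Delta$ gives
$$q\le2\ell\bigl(2+2\log\ell+(b+1)R\bigr)\le8b\ell^3.$$

In case (Z), $x^t\le0$, $W_t\ge0$, and we may take all signs in $\phi^t$ negative. Every nonzero entry of $w^t$ then has modulus at least $2^{-bR}$. So a positive $\Phi_t$ lies in one of the $\ell$ intervals $[2^{-bR}|x^0_l|,\ \ell^2|x^0_l|]$. This gives $q\le\ell(1+bR+2\log\ell)\le8b\ell^3$. ∎

**Remark 3.2.** Both dominance and the choice of the largest entry are needed. Order $n=2r+2$ indices as $o<g_0<h_1<g_1<\dots<h_r<g_r$. Let $A=I-P$, where the nonzero entries of $P$ are
$$p_{o,g_r}=1,\qquad p_{g_i,g_{i-1}}=2,\qquad p_{g_i,h_i}=p_{h_i,g_{i-1}}=1.$$
This is a nonsingular M-matrix, and only row $o$ is unfinished. That row clears an entry at $g_i$ by eliminating it, clearing $g_{i-1}$, eliminating $h_i$, and clearing $g_{i-1}$ again. Hence $\tau(A)=3\cdot2^r-2$.

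If both entries in each row $g_i$ of $P$, $i\ge1$, are replaced by $1/2$, the matrix becomes diagonally dominant. The rule that cancels the *first* nonzero entry right of the diagonal still takes $3\cdot2^r-2$ steps on it.

## 4. Matrices attaining the bound

The bound of Theorem 3.1 is a product of four factors: $n$ rows, $n$ separate scales in each row, $n^2b$ halvings at each scale, and $n^2$ steps per halving. We realize the last two by a fixed subnetwork $G$, which takes a row order $n^4b$ steps to clear. We realize the first two by rows that repeatedly replenish one another, so that the last of them has to clear $G$ about $n^2$ times.

Throughout this section $m$ is a sufficiently large power of 4 and $1\le b\le2^m$. All implied constants are absolute.

### 4.1. Networks

A *network* is a nonnegative matrix $P$ with row sums at most 1. We view it as a weighted digraph on an ordered vertex set, with loops allowed. Run the process on $I-P$ and write $A_t=I-P_t$.

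The $(i,j)$ entry of $P_t$ is the *mass* of row $i$ at $j$. It is *visible* if $j>i$. In a step, row $i$ *fires* a vertex $j$ carrying its largest visible mass $x$. This removes the mass at $j$ and adds $x/(1-p_{jj})$ times the rest of the current row $j$. The total mass added is at most $x$, so the total mass of a row never increases.

A row is *descending* if all its edges go to smaller vertices. A finished row with a loop acts on other rows as a descending row with weights $p_{jl}/(1-p_{jj})$. A *line* is a descending path with edges of weight 1 whose last vertex has no edges.

Suppose a row is a sum of $\kappa$ terms, each a weight $2^{-d}$ placed at one vertex, with integers $0\le d\le d^*$. Its *cost* is $\kappa+d^*/b$. The cost of a network is its number of vertices plus the costs of its rows, where equal non-descending rows are counted only once.

**Lemma 4.1.** *Let $P$ be a network with dyadic weights whose non-descending rows have sums at most $1/4$. For every $n\ge C\cdot\mathrm{cost}(P)$, with $C$ absolute, there is an irreducible, nonsingular, diagonally dominant matrix $A$ of order $n$ with the following properties.*

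1. *Its diagonal entries lie in $\{1,2,4,\dots,2^b\}$. Each row has at most two other nonzero entries, and these equal $-1$.*
2. *At some time $t$, up to row scaling, $I-P$ is a principal submatrix of $A_t$ whose rows have no entries in any later columns.*

*Proof.* Let $\mathbf p$ be a nonzero descending row. Since its sum is at most 1, there is a binary tree with a leaf at depth $d$ for each term $2^{-d}$ (Kraft's inequality). Building it by pairing vertices from the bottom up leaves at most one vertex with a single child at each depth. Give the edges weight $1/2$, and compress chains into edges of weight $2^{-j}$ with $j\le b$. The tree then has $O(\kappa+d^*/b)$ vertices.

Identify the leaves with the targets of $\mathbf p$. Place the other tree vertices above all the rest, parents above children. Replace the row by one edge of weight 1 to the root. The new row fires each inner vertex once and then equals $\mathbf p$.

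For each distinct non-descending row $\mathbf p$, add a vertex $d_{\mathbf p}$ above those of $P$. Give it the row $4\mathbf p$, implemented by a tree as above. Add above it a vertex $d'_{\mathbf p}$ with an edge of weight $1/2$ to $d_{\mathbf p}$. Also add, above the vertices of $P$, one line of $H$ vertices, where $H$ is the total size of the trees.

Replace each row equal to $\mathbf p$ by edges of weight $1/2$ to $d'_{\mathbf p}$ and to the head of the line. Such a row spends $H+1$ steps on the line and on $d'_{\mathbf p}$. It then fires mass $1/4$ at $d_{\mathbf p}$, whose row is by now finished. At time $H+2$ all the rows of $P$ are therefore in place simultaneously.

Scaling the rows gives integer entries as in property 1. The matrix $I-P$ is nonsingular, because every vertex of $P$ leads to a row with sum less than 1. So the scaled matrix is nonsingular too, and each of its vertices leads to a row with positive sum.

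Finally, prepend vertices $o_1,o_2,\dots$ until the order is $n$. Row $o_i$ has diagonal entry 2, an entry $-1$ at $o_{i+1}$ if that vertex exists, and an entry $-1$ at an old vertex. Choose these so that every old vertex is used. An old row with positive sum has at most one off-diagonal entry; give it an entry $-1$ at $o_1$. The result is irreducibly diagonally dominant, hence nonsingular, and the trailing block evolves as before. ∎

### 4.2. Delays

Consider a set $D$ of descending rows with no edges leaving it, and with an *entry* vertex from which all of $D$ is reachable. A *run* starts with unit mass at the entry and repeatedly fires a largest mass until none remains. We call $D$ a *delay of length* $|D|$ if every run has exactly $|D|$ steps, however ties are broken.

A *floor* of $D$ is a lower bound for the positive masses in its runs. A *denominator* is an integer $\Delta$ such that all these masses are multiples of $1/\Delta$. A row may interleave runs in disjoint delays, and their lengths then add.

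**Lemma 4.2.** *Let $D$ be a delay with denominator $\Delta$. Suppose a row has mass $x$ at the entry, plus additional masses in $D$ of total less than $x/\Delta$, and that $D$ receives no further mass from outside. Then the row empties $D$ in exactly $|D|$ firings, each of mass at least $x/\Delta$.*

*Proof.* Follow the main and the additional masses separately. The latter always total less than $x/\Delta$, so a vertex of largest mass also has largest main mass. Thus the firings form a run. Every vertex with additional mass is reachable from a vertex with main mass, and firing preserves this property. Hence no additional mass remains when the run ends. ∎

**Lemma 4.3.** *The following exist.*

1. *A delay $F$ of cost $O(m)$, with denominator $4\sqrt m$ and $m^{3/2}/2\le|F|\le m^{3/2}$.*
2. *For each power of two $h$, a delay $B_h$ of cost $O(h)$, with floor $2^{-5h}$ and $h^3/2\le|B_h|\le5h^3$.*
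3. *For each positive integer $t\le m^3$, a family of $O(\log m)$ delays with floor $2^{-5m}$, total cost $O(m)$ and total length $t$.*
4. *A network $G$ of cost $O(m)$ whose rows are finished after $m$ steps and then act as a delay with $|G|\ge m^4b/2$ and denominator $\Delta=2^{O(m^2b)}$.*

*Proof.* (1) The entry sends $1/\sqrt m$ to each of $\sqrt m$ vertices. Each of these has an edge of weight $3/4$ to the head of a common line of $m$ vertices. After one of them fires, the head carries $3/4$ of their common mass and waits. After a second one fires, the head carries $3/2$ of it and the line is traversed. So $|F|=1+\sqrt m+m^{3/2}/2$.

(2) Take vertices $v_1>\dots>v_{2h}$ above a line of $h$ vertices. Each $v_s$ has an edge of weight $3/4$ to the head of the line and, for $s<2h$, an edge of weight $1/4$ to $v_{s+1}$. The entry sends $1/h$ to each of $v_1,v_3,\dots,v_{2h-1}$.

A run proceeds in rounds. A round begins with equal masses $\mu$ at vertices $v_s$ of one parity. Each of them fires once, leaving masses $\mu/4$ at vertices of the other parity. The line is traversed after every second firing, and once more at the end of the round if the number of firings is odd. None of these counts depends on ties.

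There are $h(h+1)$ firings of vertices $v_s$, and between $h(h+1)/2$ and $h(h+1)$ traversals. Positive masses are at least $4^{-2h}/h\ge2^{-5h}$.

(3) While the remaining length $t$ is at least 5, use $B_h$ for the largest power of two $h$ with $5h^3\le t$. Its length lies between $t/80$ and $t$, so the remaining length decreases geometrically. Finish with isolated vertices, which are delays of length 1.

(4) We first double a delay. Suppose it has entry $g$, length $J$ and floor $2^{-\gamma}$. Add a vertex $g''$ with an edge of weight 1 to $g$. Add a new entry with weight $1/2$ to $g$ and weight $2^{-\gamma-2}$ to $g''$. The mass at $g''$ waits until the first run is over. So the new delay has length $2J+2$ and floor $2^{-2\gamma-2}$.

Doubling $B_m$ a total of $\lceil\log b\rceil$ times gives a delay $D$ with $|D|\ge m^3b/2$ and floor $2^{-\gamma}$, where $\gamma=O(mb)$. Its cost is $O(m+\log b)=O(m)$.

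Let $z_1$ be the entry of $D$, and add vertices $z_2<\dots<z_m<z$ above it. The vertex $z$ will be the entry of $G$; it sends $2^{-l}$ to $z_l$. Put
$$\eta=2^{-4m-\gamma},\qquad w_l=\eta(1+2^{l-2m}),\qquad \mu_j=\Bigl(1-\sum_{l\ge j}w_l\Bigr)^{-1}.$$
Give all of $z_2,\dots,z_m$ the same row, with weight $w_l$ at $z_l$ for $1\le l\le m$. The total cost is $O(m)$.

Since $w_l$ increases with $l$, these rows fire $z_m,z_{m-1},\dots$ in turn. By induction, at time $m-j$ the rows $z_2,\dots,z_j$ all equal $\mu_{j+1}(w_1,\dots,w_j)$. From then on $z_j$ is finished and acts with weights $\mu_jw_l\in[\eta,2\eta]$ to $z_l$, $l<j$.

To describe a run from $z$, put
$$x_l^0=2^{-l},\qquad x_l^{r+1}=w_l\sum_{j>l}\mu_jx_j^r.$$
Then $x^r_l>0$ exactly when $l\le m-r$. Counting paths gives $\eta^r2^{-m}\le x_l^r\le\eta^r4^m$ for these $l$.

The positive $x_l^r$ strictly decrease in $l$. Indeed, by induction the terms $\mu_jx^r_j$ decrease in $j$. So the sum for $l$ is at least $1+1/m$ times the sum for $l+1$, whereas $w_{l+1}/w_l<1+1/m$.

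Moreover $\eta^{r+1}4^m<\eta^r2^{-m-\gamma}$. Consequently a run from $z$ consists of the firing of $z$ followed by rounds $r=0,\dots,m-1$. In round $r$ the vertices $z_1,\dots,z_{m-r}$ fire in this order with masses $x^r_l$. The run of $D$ started at $z_1$ is completed before any mass of round $r+1$ fires. Thus $G$ is a delay and $|G|\ge m|D|$.

Finally, $G$ has $O(m)$ vertices, and the weights leaving each one have a common denominator $2^{O(mb)}$. The product of these is a denominator of $G$. ∎

### 4.3. The relay

Put
$$k=3\log m+1,\quad K=2k,\quad \nu=\Bigl\lfloor\frac{mb}{b+\log m}\Bigr\rfloor,\quad \pi=\frac1{4m},\quad \pi_f=\pi(1+2^{-f}).$$
The vertices of our network, in increasing order, are
$$r_m,\dots,r_{K+1};\quad G,\ B,\ g',\ T;\quad r_K,\dots,r_1;\quad F_1,\ F_2,\ y;\quad u;\quad s_1,\dots,s_\nu .$$
Here $F_1,F_2$ are copies of $F$, and $B=B_{2m}$ has entry $g$. The *timer* $T$ is a family as in Lemma 4.3(3), chosen below. We add the following edges.

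- Each *source* $s_a$ has an edge of weight 1 to $u$.
- The vertex $u$ sends $\pi_f$ to each $r_f$, $m^{-2}$ to the entry of each $F_i$, and $m^{-3}$ to $y$.
- There are edges of weight 1 from $y$ to the entry $z$ of $G$, and from $g'$ to $g$.

The rows $r_e$ form two *teams* $e_0<e\le e_1$, with the following parameters.

| Team | $e_0,\ e_1$ | $Q$ | $J$ | $\Lambda$ | $\delta$ | $\chi$ |
|---|---|---|---|---|---|---|
| first | $0,\ K$ | $F_1\cup F_2\cup\{y\}$ | $2\lvert F\rvert+1$ | $\lvert F\rvert$ | $\delta_1=2^{-b}m^{-4}$ | $0$ |
| second | $K,\ m$ | $F_1\cup F_2\cup\{y\}\cup G$ | $2\lvert F\rvert+1+\lvert G\rvert$ | $\lvert B\rvert$ | $\delta_2=m^{-4}/\Delta$ | $1$ |

For both teams,
$$2e_1^2\nu\le\Lambda\le J/2.\tag{1}$$

The first team does not see $G$, so it works quickly. Its purpose is to produce widely separated source masses for the second team.

The initial rows $r_e$ are specified in Section 4.4. For now we need three facts about them. Rows of the first team have masses only on the sources and on $F_1$, with total at most $\delta_1$. Rows of the second team have total mass at most $\pi$. No row $r_e$ starts with mass at $r_e,\dots,r_m$.

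By induction on time, for some $\lambda=\lambda(e,t)\ge0$,
$$\text{the masses of row }r_e\text{ at }r_e,\dots,r_m\text{ are }\lambda\pi_e,\dots,\lambda\pi_m.\tag{2}$$
For a row of the first team, the masses at $y$ and $z$ also sum to $\lambda m^{-3}$, and there is no other mass on $G,B,g',T$. Indeed, every row that it adds satisfies the same linear relations.

**Lemma 4.4.** *Suppose row $r_e$ has mass $v\pi_f$ at $r_f$ for $f_0\le f<e$, and none for $f<f_0$. Suppose that during the next $e-f_0$ steps its other visible masses stay below $v\pi$. Suppose also that each row $r_f$, when its turn comes, has no mass at $r_1,\dots,r_{f-1}$. Then $r_e$ fires $r_{f_0},\dots,r_{e-1}$ in this order. The multiples $\theta_f$ of these rows that it adds satisfy $\theta_f\ge v\pi$ and $\sum\theta_f\le v$.*

*Proof.* If the remaining masses are $\mu\pi_f,\dots,\mu\pi_{e-1}$ with $\mu\ge v$, the largest is at $r_f$. By (2), firing it replaces $\mu$ by $\mu'=\mu/(1-\lambda\pi_f)$, where $\lambda\pi_f\le\pi$ is the loop of $r_f$. The multiplier is $\theta_f=\mu'\pi_f$. Now use $(1-\pi)^{-m}\le4/3$ and $\sum\pi_f\le1/2$. ∎

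We call these firings a *sweep*. Read source indices modulo $\nu$. *Stage* $p$ of row $r_e$ consists of firing $s_p$, then $u$, then the sweep $r_1,\dots,r_{e-1}$, and then $J$ vertices of $Q$, after which $Q$ is empty. It takes $J+e+1$ steps.

Before stage 1, label the masses of the row at the sources by $1,\dots,\nu$. When the mass labelled $p$ is fired, give the emptied source the label $p+\nu$.

The next lemma is the core of the construction. Even rows run slightly ahead of odd rows. An even row that has just fired a source finds it still unfired in the odd rows, and copies it back at a much smaller scale. Every two rows therefore gain $\nu$ stages.

Define
$$\alpha_0=\beta_0=1,\qquad\alpha_{i+1}=\alpha_i+\beta_i,\qquad\beta_{i+1}=\beta_i+\alpha_{i+1}.$$
Both sequences at least double at each step, and $\alpha_i\le\beta_i\le\alpha_{i+1}$.

**Lemma 4.5.** *Fix a team. Let $\xi_1,\dots,\xi_\nu>0$ satisfy*
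$$8\xi_{a+1}\le\delta\pi\xi_a\quad(a<\nu),\qquad(8\xi_1)^2\le\delta\pi\xi_\nu.\tag{3}$$
*For some $t_*$, put $t_e=t_*+\chi e$ for even $e$ and $t_e=t_*+\chi e+\Lambda$ for odd $e$. Assume the following.*

- *(a) At time $t_e$ the visible masses of $r_e$ lie on the sources, and the mass at $s_a$ lies in $[\xi_a,2\xi_a]$.*
- *(b) For odd $e$, throughout the times in $(t_e-\Lambda,t_e]$, the source masses of $r_e$ are those of (a). Its other visible masses lie in $Q$ and total at most $\delta$.*
- *(c) For the second team, the rows of $G$ and of the first team are finished at time $t_*$.*

*Then, starting at $t_e$, row $r_e$ performs $\Gamma_e=(\lfloor(e-e_0)/2\rfloor+1)\nu$ consecutive stages and is finished.*

*Moreover, for $q=i\nu+a$ with $1\le a\le\nu$, put*
$$L_e(q)=\pi^{-1}(\pi\xi_a)^{\kappa},\qquad U_e(q)=\tfrac12(8\xi_a)^{\kappa},$$
*where $\kappa=\alpha_i$ for even $e$ and $\kappa=\beta_i$ for odd $e$. At all times from $t_e$ on, the mass labelled $q$ is at most $U_e(q)$. Between sweeps it is at least $L_e(q)$ if $q\le\Gamma_e$, and it is zero if $q>\Gamma_e$. For the first team, a stage that begins by firing mass $v$ ends by firing $y$ with mass in $[vm^{-3},v]$.*

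*Proof.* From (3) and the doubling of the exponents,
$$U_e(q+1)\le\delta^{\kappa}L_e(q)\le\delta U_e(q),\qquad U_e(1)=4\xi_1\le\delta.\tag{4}$$
We use induction on $e$, and for fixed $e$ on the stage $p\le\Gamma_e$. Call the rows $r_f$ with $e_0<f<e$ *helpers*. Put $t_{e,p}=t_e+(p-1)(J+e+1)$. By (4), stage $p$ begins by firing $s_p$, with some mass $v\in[L_e(p),U_e(p)]$, and then $u$.

*The state of the helpers.* In the sweep, $r_e$ uses row $r_f$ as it is at time $t_{e,p}+f+1$. Apart from the shifts by $\Lambda$, the difference $t_{e,p}-t_{f,p}$ equals
$$E=(e-f)(\chi+p-1).$$
By (1) and $p\le e_1\nu$, we have $0\le E\le\Lambda/2$. There are two cases.

- If $e$ is even and $f$ is odd, that time lies in $(t_{f,p}-\Lambda,\ t_{f,p}]$. The helper is in the $Q$-part of stage $p-1$, or in the period described by (b), or finished. Its labels are $p,\dots,p+\nu-1$.
- Otherwise $0\le t_{e,p}-t_{f,p}\le J$. The helper has completed the sweep of stage $p$ and has not begun stage $p+1$, or it is finished. Its labels are $p+1,\dots,p+\nu$.

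In either case the helper's visible masses lie on the sources and on $Q$. Those on $Q$ total at most $\delta$, either by (b) or because they all come from one fired source mass.

So a sweep as in Lemma 4.4 brings total mass at most $v\delta$ from the helpers into $Q$. For the second team, the finished first team also contributes at most $vm^{-4}$ at $z$. Thus all masses on $Q$ stay below $v\pi$.

*The source masses.* The labels of $r_e$ are now $p+1,\dots,p+\nu$. Label $q$ receives mass from label $q$ of each helper, with one exception. If $e$ is even and $f$ is odd, label $p+\nu$ receives mass from the helper's label $p$.

Let $q=i\nu+a$ with $i\ge1$. The helper masses that feed label $q$ are at most $\frac12(8\xi_a)^{\beta_{i-1}}$ if $e$ is even, and at most $\frac12(8\xi_a)^{\alpha_i}$ if $e$ is odd. They are received in stages $q-\nu,\dots,q-1$, with multipliers totalling at most $2U_e(q-\nu)$. By the recurrences for $\alpha_i$ and $\beta_i$, the product of these bounds is $U_e(q)$. For $i=0$ the mass is at most $2\xi_a+8\xi_1\cdot4\xi_a\le4\xi_a=U_e(q)$.

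By (4), all source masses therefore stay at most $\delta v$ during the stage. The hypotheses of Lemma 4.4 thus hold at each successive step of the sweep.

Next suppose $q=p+\nu\le\Gamma_e$, so that $r_{e-1}$ is a helper.

- If $e$ is even, then $\Gamma_{e-1}=\Gamma_e-\nu\ge p$. Label $q$ receives at least $\pi L_e(p)L_{e-1}(p)=L_e(q)$.
- If $e$ is odd, then $\Gamma_{e-1}=\Gamma_e\ge q$. Label $q$ receives at least $\pi L_e(p)L_{e-1}(q)=L_e(q)$.

A mass only grows until it is fired, so the lower bounds persist. Labels $q>\Gamma_e$ receive nothing. Indeed $\Gamma_f\le\Gamma_e$ for all helpers, and $\Gamma_f\le\Gamma_e-\nu$ in the exceptional case.

*The rest of the stage.* By Lemma 4.2, the row runs $F_1$ and $F_2$. It does so first, since the masses fired there are at least $vm^{-5/2}/4>2vm^{-3}$. It then fires $y$, with mass in $[vm^{-3},2vm^{-3}]$.

For the second team, $z$ now carries at least $vm^{-3}$ and the rest of $G$ carries at most $v\delta_2$. So Lemma 4.2 gives one run of $G$.

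Every mass fired exceeds $\delta v$, so no source intervenes. After exactly $J$ steps $Q$ is empty. After stage $\Gamma_e$ the sources are empty as well. ∎

### 4.4. Starting the two teams

**The first team.** Give each of $r_1,\dots,r_K$ mass
$$\xi_a=(\pi\delta_1/8)^{\nu+a}$$
at $s_a$. Give the odd rows an additional mass $\delta_1/2$ at the entry of $F_1$. The odd rows run $F_1$ before firing a source. Condition (3) holds, so Lemma 4.5 applies with $t_*=0$. The whole team is finished by time $|F|+(k+1)\nu(2|F|+K+2)\le m^3$.

Let $t_0\in[m,m^3]$ be the time one step before row $r_K$ completes stage $k\nu$. Put
$$\varepsilon=\delta_1^{\alpha_{k-1}}\le2^{-m^3b}.$$
For large $m$, this is smaller than each quantity of the form $2^{-O(m^2b)}$ that occurs below.

At time $t_0$, row $r_K$ has the following masses.

- It has $\lambda\pi_f$ at $r_f$ for $f\ge K$, where $\xi_1\le\lambda\le1$, and a mass in $[\xi_1m^{-3},\lambda m^{-3}]$ at $z$. The lower bounds come from stage 1.
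- It has $\omega\in[m^{-3}L_K(k\nu),\ U_K(k\nu)]$ at $y$.
- It has $x_a\in[L_K(k\nu+a),\ U_K(k\nu+a)]$ at $s_a$.

It has no other masses. From (3), (4) and the formulas for $L_K$ and $U_K$,
$$\omega\le\varepsilon,\qquad x_1\le\varepsilon m^3\omega,\qquad x_{a+1}\le\varepsilon x_a,\qquad x_1^2\le\varepsilon x_\nu.\tag{5}$$

**The second team.** The evolution of the first team does not depend on $T$, so we may choose $T$ with total length $t_0$. Put $\sigma=2^{-12m}$ and $\zeta=\sigma\xi_1m^{-2}$. Each row $r_e$ with $e>K$ starts with mass $m^{-2}$ at every entry of $T$ and mass $\sigma$ at $r_K$. Even rows also have $\zeta$ at $g'$. Odd rows instead have $\zeta$ at $g$ and $\sigma\zeta$ at $g'$.

All these rows spend the first $t_0$ steps on $T$, and meanwhile the rows of $G$ finish. Then they all fire $r_K$, with the same multiplier $\sigma'\in[\sigma,2\sigma]$. Put $v=\sigma'\lambda\in[\sigma\xi_1,2\sigma]$. Each row now has mass $v\pi_f$ at $r_f$ for $f>K$, and its other visible masses are at most $vm^{-2}$.

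The rows sweep in lockstep, starting from $r_{K+1}$. Each row $r_f$ is used exactly when it has completed its own sweep. By Lemma 4.4 and induction on $e$, the sweep has two effects on the other visible masses of $r_e$:

- its masses at $z$, $y$ and the sources are multiplied by a common factor in $[1,2]$;
- its masses at $g$ and $g'$ increase by at most $4\sigma\zeta$.

In particular these masses stay below $v\pi$, as Lemma 4.4 requires.

An even row now has more mass at $g'$ than at $g$, so it fires $g'$ and runs $B$ once. An odd row has at least $\zeta$ at $g$ and at most $5\sigma\zeta<2^{-10m}\zeta$ at $g'$. It therefore runs $B$, fires $g'$, and runs $B$ again. Both also run $G$ once. All masses fired in these steps are at least $2^{-O(m^2b)}$, so by (5) neither $y$ nor a source intervenes.

Each row then fires $y$ and runs $G$ a second time. The sources wait, because $2x_1<\omega/\Delta$. This is over at time
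$$t_0+e-K+2+|B|+2|G|,$$
plus $|B|$ if $e$ is odd.

We can now apply Lemma 4.5 to the second team, with $\sigma'x_a$ in place of $\xi_a$. Hypothesis (a) has just been shown. Hypothesis (b) holds because the last $|B|\le|G|$ steps belong to the second run of $G$, whose total mass is at most $2\varepsilon\le\delta_2$. Hypothesis (c) holds because $t_*\ge m^4$. Condition (3) follows from (5), since $64\varepsilon\le\delta_2\pi$.

Consequently,
$$r_m\text{ performs }\Bigl(\frac{m-K}2+1\Bigr)\nu\text{ stages, each of more than }\frac{m^4b}2\text{ steps.}\tag{6}$$

### 4.5. The lower bound

**Theorem 4.6.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and all integers $1\le b\le2^{cn}$, there is an irreducible, nonsingular, diagonally dominant M-matrix $A$ of order $n$, of both kinds (I) and (Z), with at most three nonzero entries per row, such that*
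$$\rho(M_t^{-1}N_t)>0\qquad\text{for all }t\le c\,\frac{n^6b^2}{b+\log n}.$$
*In particular, $\tau(A)$ exceeds this bound.*

*Proof.* The network above has dyadic weights and cost $O(m)$. Indeed, each team has only two distinct initial rows. Each of these has $O(m)$ terms, all at least $2^{-O(mb)}$ by the choice of $\nu$. The row $u$ has cost $O(m)$, and Lemma 4.3 accounts for the delays. The non-descending rows have sums at most $1/4$.

Take $m$ to be the largest power of 4 for which Lemma 4.1 allows order $n$. Then $m=\Theta(n)$, and $b\le2^m$ if $c$ is small. Let $A$ be the matrix given by that lemma. By (6), the last stage of $r_m$ begins no earlier than
$$\frac{m-K}2\,\nu\cdot\frac{m^4b}2\ \ge\ c\,\frac{n^6b^2}{b+\log n}.$$

At that time the digraph of $A_t$ contains a cycle $r_m\to s_\nu\to u\to r_m$. Every edge of $A_t$ is an edge or a two-edge path of $A_{t-1}$, so there is a cycle at every earlier time as well.

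Now $M_t^{-1}$ and $N_t$ are nonnegative, and $M_t^{-1}$ is positive on its diagonal and along descending paths. Cutting a cycle after each ascending edge therefore gives a closed walk in the digraph of $M_t^{-1}N_t$. Hence this matrix is not nilpotent. ∎

Combining Theorems 3.1 and 4.6 gives the answer to our question.

**Corollary 4.7.** *Let $\tau(n,b)$ be the largest value of $\tau(A)$ over the nonsingular diagonally dominant matrices of order $n$ and kind (I), or over those of kind (Z). For $n\ge n_0$ and $\log n\le b\le2^{cn}$,*
$$\tfrac c2\,n^6b\ \le\ \tau(n,b)\ \le\ 2n^6b.$$
*For $b=1$ and $n\ge n_0$, we have $c\,n^6/(1+\log n)\le\tau(n,1)\le2n^6$.*

## 5. Concluding remarks

On nonsingular diagonally dominant integer matrices, the largest-entry rule makes the repeated $I+S_{max}$ preconditioner terminate in polynomially many steps, and the degree six cannot be lowered. The dependence on the precision is also necessary: $b=\lfloor2^{cn}\rfloor$ in Theorem 4.6 rules out any polynomial bound in $n$ alone. The lower bound applies to the first step at which the Gauss-Seidel spectral radius vanishes, as well as to the first triangular iterate.

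The results count steps of the point version in exact arithmetic. They do not bound the bit length of the intermediate entries, and they do not describe typical matrices. For $b=o(\log n)$ a gap of at most $O(\log n)$ remains between the two bounds. It arises only because the first team needs initial source masses separated by a power of $m$, which limits the number of sources. We do not know whether this gap can be closed.
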